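# Bi-Lipschitz geometric models with polylogarithmic distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Sverdlov, Rosen and Dym constructed a model for sets of $n$ points in $\mathbb R^d$ that is invariant to permutations and rigid motions, and is bi-Lipschitz with respect to the Procrustes Matching (PM) metric. Their theorem excludes nearly degenerate point sets and gives no bound on the distortion. We ask how small the distortion of an efficient model can be.

For every fixed $d$, we construct a polynomial-time model that is bi-Lipschitz on all of $\mathbb R^{d\times n}$. When the matching cost and the output are measured in the 1-norm, its distortion is $O(\log^5 n)$, while every invariant map has distortion $\Omega(\log n)$. For the 2-norm, we show that invariance to rigid motions costs only a factor $O(\log^{3/2}n)$ beyond invariance to permutations.

## 1 Introduction

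A model for point sets should ignore the order of the points and their pose in space. It should also send nearby shapes to nearby vectors, and distant shapes to distant vectors. The loss in this translation is the *distortion* of the model, the ratio of its upper and lower Lipschitz constants. A nearest neighbor search on the output vectors, for instance, is accurate up to this factor.

Sverdlov, Rosen and Dym (2025) studied this question for the PM metric. Their model computes a feature for each $(d-1)$-tuple of points and then aggregates these features. Their main theorem says that it is bi-Lipschitz on the set $\Omega_c$ of centralized point sets in which some $d-1$ points span a volume of at least $c\|X\|_F^{d-1}$. The constants come from a compactness argument, and the authors leave the construction of models with low distortion open. This paper addresses that problem.

### 1.1 Main Results

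We measure the cost of a matching by the $p$-norm of the point displacements, where $p\in\{1,2\}$, and write $d_{\mathbb G,p}$ for the resulting PM metric. Sverdlov et al. use $p=2$. The choice of $p$ does not affect whether a model is bi-Lipschitz, but it does affect the distortion.

Our main result, Theorem 4.2, gives for each fixed $d$ a model $H$ with polynomial running time and output dimension such that
$$d_{\mathbb G,1}(X,Y)\le \|H(X)-H(Y)\|_1\le O(\log^5 n)\, d_{\mathbb G,1}(X,Y)\qquad\text{for all }X,Y\in\mathbb R^{d\times n}.$$
Thus the restriction to $\Omega_c$ disappears, and the distortion is almost independent of the number of points. Theorem 2.1 shows that a factor $\Omega(\log n)$ is unavoidable, so the bound is optimal up to the power of the logarithm. We know of no earlier invariant for these symmetries with subpolynomial distortion.

For $p=2$ and Euclidean outputs, Theorem 4.3 turns any permutation invariant function with distortion $D$ into a model with distortion $O(D\log^{3/2}n)$, provided $D$ and the output dimension are polynomial in $n$. Proposition 2.2 is a converse. Up to this logarithmic factor, finding the best model for the original PM metric is therefore the same problem as finding the best multiset function.

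We do not prove a polylogarithmic bound for $p=2$. Our model also differs from that of Sverdlov et al., although it has the same two-layer form. Its size is $n^{O(d)}$, like theirs, but with larger constants in the exponent.

### 1.2 Related work

Finite distortion into Hilbert space is possible for every compact orthogonal group action; see Blum-Smith et al. (2025), who credit Eriksson-Bique and Zolotov. For rotations alone, Derksen (2024) obtains distortion $\sqrt2$. For permutations alone, Dym et al. (2025) obtain distortion about $n^2$ by sorting.

The 1-Wasserstein distance on a bounded grid embeds into $\ell_1$ using randomly shifted cells (Charikar, 2002; Indyk and Thaper, 2003). Lemma 3.2 is a version of the high-dimensional embedding of Andoni, Indyk and Krauthgamer (2008), made uniform over all inputs. Bačkurs and Indyk (2014) studied bounds in terms of the number of points. We need a single finite-dimensional map that works at all scales. To build it we charge each scale to the growth of cluster sizes, an idea familiar from measured descent (Krauthgamer et al., 2005). Lemma 3.3 uses random projections in the manner of Datar et al. (2004).

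Our treatment of rotations is related to the weighted frames of Dym, Lawrence and Siegel (2024), with weights given by adaptive sampling (Deshpande and Vempala, 2006). The lower bound follows the argument of Khot and Naor (2006) for quotients of the cube.

### 1.3 Definitions

Throughout, $n,d\ge2$. A point set is a matrix $X\in\mathbb R^{d\times n}$ with columns $x_i$, and $\|X\|_{(p)}=(\sum_i\|x_i\|_2^p)^{1/p}$. The group $\mathcal G_+$ is generated by permutations, translations and $SO(d)$. The group $\mathcal G_\pm$ has $O(d)$ in place of $SO(d)$. We let $\mathbb G$ denote either one.

**Definition 1.1** (Wasserstein distance). For multisets $A,A'$ of $s$ points in a normed space,
$$W_p(A,A')=\min_{\tau\in S_s}\Big(\sum_i\|a_i-a'_{\tau(i)}\|^p\Big)^{1/p}.$$
For point sets in $\mathbb R^d$ the underlying norm is Euclidean. For measures of equal mass, $W_1$ is the optimal transport cost, which agrees with this definition on multisets.

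**Definition 1.2** (Distortion). A map $f$ into a normed space has *distortion at most $D$* with respect to a metric $\rho$ if, after rescaling $f$, we have $\rho(X,Y)\le\|f(X)-f(Y)\|\le D\rho(X,Y)$ for all $X,Y$.

We write $a\lesssim b$ when $a=O(b)$ with an absolute constant. Running times count operations on real numbers, including floors and elementary functions. Our models have random parameters that are drawn once. With probability at least $0.9$, the stated bounds then hold for all inputs simultaneously.

## 2 Geometric metrics

In this section we define the metrics and prove two limits on the distortion of any model.

**The PM metrics.** We set
$$d_{\mathbb G,p}(X,Y)=\min_{g\in\mathbb G}\|X-gY\|_{(p)}.$$
Note that $d_{\mathbb G,2}\le d_{\mathbb G,1}\le\sqrt n\,d_{\mathbb G,2}$.

**Centralization.** Subtracting the mean from all points is a linear map of norm at most $2$ for $\|\cdot\|_{(p)}$. Hence, for centralized point sets, forbidding translations increases the minimum above by a factor of at most $2$.

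**Theorem 2.1.** *Every $\mathbb G$ invariant map $H:\mathbb R^{d\times n}\to\ell_1$ has distortion $\Omega(\log n)$ with respect to $d_{\mathbb G,1}$.*

*Proof.* Let $k=\lfloor n/2\rfloor$, which we may assume is large, and identify a coordinate plane with $\mathbb C$. For $b\in\{\pm1\}^k$, let $X_b$ consist of the points $\pm(1+\epsilon b_l)e^{\mathrm i\pi l/k}$, $l\in[k]$, together with the origin if $n$ is odd. The function $f(b)=H(X_b)$ is invariant under cyclic shifts of $b$.

Kahn, Kalai and Linial (1988) proved that every Boolean function $F$ on $\{\pm1\}^k$ has a variable of influence $\gtrsim\operatorname{Var}(F)\log k/k$. If $F$ is shift invariant, all influences are equal. We apply this to the level sets of each coordinate of $f$, integrate over the levels, and sum over the coordinates. This gives
$$\mathbb E\|f(b)-f(\tilde b)\|_1\gtrsim\frac{\log k}{k}\,\mathbb E\|f(b)-f(b')\|_1,$$
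where $b,b'$ are independent and uniform, and $\tilde b$ is $b$ with a random entry flipped.

Clearly $d_{\mathbb G,1}(X_b,X_{\tilde b})\le4\epsilon$. For small $\epsilon$, an optimal translation-free alignment of $X_b$ with $X_{b'}$ must match the points by a symmetry of the regular $2k$-gon. Comparing the norms of matched points gives
$$d_{\mathbb G,1}(X_b,X_{b'})\ge\epsilon\min_\gamma\|b-\gamma b'\|_1,$$
where $\gamma$ ranges over the $2k$ dihedral permutations. By Hoeffding's inequality and a union bound, this is at least $\epsilon k/2$ with probability at least $1/2$. The claim follows. ∎

Next we show that adding rigid motions cannot make the problem much easier.

**Proposition 2.2.** *Suppose a model $H$ on sets of $(d+2)n$ points has distortion $D$ with respect to $d_{\mathbb G,p}$, with outputs in $\ell_p$. Then there is a function on sets of $n$ points with distortion $O(D)$ with respect to $W_p$. It uses one evaluation of $H$ and one more output coordinate.*

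*Proof.* Choose a simplex $v_0,\dots,v_d$ containing the origin in its interior, such that all distances among $0,v_0,\dots,v_d$ are different. For $\|X\|_{(p)}\le1$, let $X^+$ consist of $X$ and $n$ copies of each $Tv_k$. Then $d_{\mathbb G,p}(X^+,Y^+)\le W_p(X,Y)\le2$.

If $T$ is large, an optimal alignment must therefore match the copies of each $Tv_k$ among themselves. Its rigid motion moves no point of the dilated simplex further than it moves one of the vertices. Hence $W_p(X,Y)\le2d_{\mathbb G,p}(X^+,Y^+)$.

With $H$ scaled as in Definition 1.2, the function $\psi_0(X)=2H(X^+)-2H(0^+)$ satisfies
$$W_p(X,Y)\le\|\psi_0(X)-\psi_0(Y)\|_p\le2D\,W_p(X,Y),\qquad\|\psi_0(X)\|_p\le2D$$
on the unit ball. Extend it by $\psi(X)=\rho\cdot(\psi_0(X/\rho),D)$, where $\rho=\|X\|_{(p)}$. The triangle inequality gives $\frac14W_p(X,Y)\le\|\psi(X)-\psi(Y)\|_p\le7D\,W_p(X,Y)$. ∎

## 3 Multiset functions with low distortion

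We now build the multiset functions used by the model. We first treat a polynomial range of scales, and then join all such ranges in one finite-dimensional map.

In this section, multisets have at most $s$ points in $\RR^m$, where $s\geq 2$ and $\RR=\mathbb R$. The symbol $\|\cdot\|$ denotes the $\ell_p$ norm, both on $\mathbb R^m$ and on outputs. We fix a power of two $U\ge C_0(sm)^3$, where $C_0$ is a large absolute constant on which no implied constant depends. We set
$$\Lambda=16\log_2U,\qquad L=\min\{m,3\ln U\},\qquad Q=[-U^5,U^5]^m.$$

### 3.1 A bounded range of scales

**Definition 3.1** (Range map). A *range map* is a function $\Phi$ on multisets of at most $s$ points of $Q$, with running time and output dimension $U^{O(1)}$. It vanishes on multisets whose points are all zero, and for $|B|=|B'|$ it satisfies
$$\|\Phi(B)\|\le4|B|U^3,\qquad\|\Phi(B)-\Phi(B')\|\le\Lambda W_p(B,B').$$

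Below, a *scale* is a number $r\in\{1,2,4,\dots,U^3\}$.

**Lemma 3.2.** *For $p=1$ there is a range map such that, whenever $W_1(B,B')\le5U^2$,*
$$W_1(B,B')\le2L\|\Phi(B)-\Phi(B')\|+2m|B|.$$

*Proof.* **Step 1: Random cells.** Fix a prime $q\in(4U^5,8U^5)$. A *sample* is a uniform shift $u\in\{0,\dots,U^3-1\}^m$ together with a uniform linear form on $\mathbb Z_q^m$. At scale $r$, the *cell* of an integer point $z\in Q$ is $\lfloor(z+u)/r\rfloor$. Its *bucket* is the value of the form on that cell.

Call two distinct integer points *split* if their cells differ. Call them *confused* if they share a bucket although they are split or at distance at least $Lr$.

The points $z,z'$ share a cell with probability $\prod_l(1-|z_l-z_l'|/r)_+$. They are thus split with probability at most $\|z-z'\|/r$. If $\|z-z'\|\ge Lr$, they share a cell with probability at most $U^{-3}$. Distinct cells share a bucket with probability $1/q$. So any pair is confused with probability at most $2U^{-3}$.

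Draw $N=U^4$ samples. There are $e^{O(m\ln U)}$ choices of a pair and a scale. By Chernoff's bound, each of the following fails with probability at most $e^{-U/3}$:

- the pair is split in at most a fraction $2\|z-z'\|/r$ of the samples;
- the pair is confused in at most a fraction $4U^{-3}$ of the samples.

With probability $0.99$ both statements hold for all pairs and scales, and we assume this.

**Step 2: The map.** For $a\in Q$, let $\mu_a$ be the law of $\lfloor a+\xi\mathbf 1\rfloor$, with $\xi$ uniform in $[0,1)$. It has at most $m+1$ atoms. Using the same $\xi$ for two points shows that $W_1(\mu_a,\mu_{a'})\le\|a-a'\|$. Also $W_1(\mu_a,\delta_a)\le m$.

For each sample and scale, record the mass of $\sum_{a\in B}(\mu_a-\delta_0)$ in each bucket, multiplied by $r/N$. This defines $\Phi(B)$. The bound on $\|\Phi(B)\|$ is immediate. By the bound on splitting, each scale is $4$-Lipschitz, so $\Phi$ is a range map.

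**Step 3: The lower bound.** Let $\mu=\sum_{a\in B}\mu_a$ and $\mu'=\sum_{a\in B'}\mu_a$. Together they have at most $4sm$ atoms. In at least three quarters of the samples, no two of these atoms are confused at any scale.

Match $B$ and $B'$ optimally, and enclose each matched pair $a,a'$ in the smallest box with integer corners. Opposite corners of this box are at distance at most $\|a-a'\|+2m$. The fraction of samples that cut some box at scale $U^3$ is therefore at most $2(5U^2+2sm)/U^3\le1/4$.

At least half of the samples have neither defect. For such a sample, let $\Delta_r$ be the $\ell_1$ distance between the cell masses of $\mu$ and $\mu'$ at scale $r$. It equals the distance between their bucket masses, and $\Delta_{U^3}=0$. The cells are nested, so we can transport $\mu$ to $\mu'$ by matching as much mass as possible inside cells, from the finest scale upward. At most $\Delta_r/2$ units are matched at scale $2r$, each at cost at most $2Lr$. Hence $W_1(\mu,\mu')\le L\sum_rr\Delta_r$.

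Averaging over these samples gives $W_1(\mu,\mu')\le2L\|\Phi(B)-\Phi(B')\|$. Finally, $W_1(B,B')\le W_1(\mu,\mu')+2m|B|$. ∎

For $p=2$ we only need to distinguish multisets that are mostly far apart.

**Lemma 3.3.** *For $p=2$ there is a range map with the following property. Let $r$ be a scale and $|B|=|B'|$. Suppose that, after deleting $e$ points of $B$ and $e'$ points of $B'$, all distances between the two multisets are at least $16r$. Then*
$$\|\Phi(B)-\Phi(B')\|^2\ge\tfrac14r^2(|B|-2e-2e').$$

*Proof.* Define $\beta:\mathbb R\to\mathbb R^{16}$ by
$$\beta(y)_z=\cos\Big(\frac\pi2\min\{1,\operatorname{dist}(y,z+16\mathbb Z)\}\Big),\qquad z=0,\dots,15.$$
This curve lies on the unit sphere and has speed $\pi/2$. The supports of $\beta(y)$ and $\beta(y')$ are disjoint unless $y-y'$ is within $2$ of $16\mathbb Z$.

Let $k=\log_2U$. A sample is now a $k\times m$ standard Gaussian matrix $G$, and we put
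$$f_G(a)=\beta((Ga)_1)\otimes\dots\otimes\beta((Ga)_k).$$
This is a unit vector in $\mathbb R^{U^4}$, and $\|f_G(a)-f_G(a')\|\le\frac\pi2\|G(a-a')\|$.

Draw $N=U^2$ samples. For each sample and scale, record
$$\frac r{\sqrt N}\Big(\sum_{a\in B}f_G(a/r)^2\Big)^{1/2},$$
with squares and roots taken entrywise. Subtract the value of this vector on $|B|$ copies of zero. This defines $\Phi$, and the bound on $\|\Phi(B)\|$ is immediate. With probability $0.99$, the matrix obtained by stacking all samples has operator norm at most $2\sqrt{Nk}$. Each scale is then $\pi\sqrt k$-Lipschitz, so $\Phi$ is a range map.

If $\|v\|\ge16$, a Gaussian with variance $\|v\|^2$ lies within $3$ of $16\mathbb Z$ with probability at most $1/2$. All $k$ entries of $Gv$ do so with probability at most $1/U$. Take a $U^{-2}$-net of $\{v\in2Q:\|v\|\ge16\}$, of size $e^{O(m\ln U)}$. By Chernoff's bound, with probability $0.99$, this event occurs in at most a fraction $2/U$ of the samples for every net point.

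Each $G$ has norm less than $U^2$. It follows that, for all $a,a'\in Q$ at distance at least $16r$, the supports of $f_G(a/r)$ and $f_G(a'/r)$ meet in at most a fraction $2/U$ of the samples.

So in at least half of the samples, the supports of the retained points of $B$ avoid those of the retained points of $B'$. Restrict to the union of the former supports. Before multiplication by $r/\sqrt N$, the vector for $B$ has norm at least $\sqrt{|B|-e}$ there, and the vector for $B'$ has norm at most $\sqrt{e'}$. The inequality $(\sqrt x-\sqrt y)_+^2\ge x/2-y$ completes the proof. ∎

### 3.2 All scales

Applying a range map at every scale would give infinite dimension and an infinite Lipschitz constant. The next lemma avoids both by describing only the way in which clusters of points break apart.

**Lemma 3.4.** *Given a range map $\Phi$, there is a function $\phi$ on multisets of $s$ points of $\mathbb R^m$, with running time and output dimension $U^{O(1)}$, which is $O(\Lambda(\log s)^{1/p})$-Lipschitz for $W_p$ and has the following property.*

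*Let $W_p(A,A')\le U^{j-2}$ for an integer $j$, let $a_i\leftrightarrow a_i'$ be an optimal matching, and put $h=U^{j-4}$. Then there is a partition of $[s]$, and for each part $C$ there are vectors $c_C,c_C'$ and multisets $B_C,B_C'$ in $Q$, such that:*

*(a) $B_C$ is obtained from the points $(a_i-c_C)/h$, $i\in C$, by changing each coordinate by at most $1$. The same holds for $B'_C$ with $a'_i$ and $c'_C$. Moreover, $W_p(B_C,B_C')\le5U^2$.*

*(b) We have*
$$\Big(\sum_C|C|\,\|c_C-c_C'\|^p\Big)^{1/p}+h\Big(\sum_C\|\Phi(B_C)-\Phi(B_C')\|^p\Big)^{1/p}\lesssim\|\phi(A)-\phi(A')\|+h.$$

*Proof.* **Step 1: Clusters.** Sort each coordinate of $A$, and call the differences of consecutive values *gaps*. There are fewer than $sm$ gaps, and each is $2$-Lipschitz for $W_p$. Put $M=2sm$. For now, fix $\nu\in\{0,\dots,M-1\}$ and set $t_j=(1+\nu/M)U^j$ for $j\in\mathbb Z$.

At *level* $j$, cut each coordinate axis in every gap longer than $t_j$. The nonempty boxes partition $[s]$ into $k_j$ *clusters*, which we order lexicographically. Within a cluster, each coordinate varies by at most $2sU^j$.

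Let $C_j(i)$ be the cluster containing $i$. The partitions are nested, and we call $C_{j+1}(i)$ the *parent* of $C_j(i)$. Since $1-x\le-\ln x$, telescoping gives
$$\sum_j\Big(1-\frac{|C_{j-l}(i)|}{|C_j(i)|}\Big)\le l\ln s\qquad(l\ge1).\tag{1}$$
The partition jumps when a gap crosses a threshold. We suppress these jumps with the weight
$$\chi_j=\min\big\{1,\ 4M|\gamma-t_l|/U^l\ :\ \gamma\text{ a gap},\ l\in\{j,j+1\}\big\}.$$

**Step 2: Centers.** Let $\omega$ be the tent function of height $4$ supported on $[1/4,3/4]$. It has integral $1$ and is $16$-Lipschitz. If $z_1\le\dots\le z_{|C|}$ are the values of one coordinate on a set $C$, define that coordinate of the *center* $c_C$ by
$$\sum_kw_kz_k,\qquad w_k=\int_{(k-1)/|C|}^{k/|C|}\omega.$$
The center lies in the bounding box of any subset containing more than three quarters of $C$.

Suppose that the points move with constant velocities $v_i$. Let $C\subseteq P$ and $\lambda=1-|C|/|P|$. At all but finitely many times,
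$$\|\dot c_C\|\le\frac4{|C|}\sum_{i\in C}\|v_i\|,\qquad
\|\dot c_C-\dot c_P\|\le\frac{20\lambda}{|C|}\sum_{i\in C}\|v_i\|+\frac4{|P|}\sum_{i\in P\setminus C}\|v_i\|.\tag{2}$$
The first bound holds because $w_k\le4/|C|$. For the second, the normalized ranks of a point in $C$ and in $P$ differ by at most $\lambda$. Its weights $w$ in $C$ and $w'$ in $P$ thus satisfy $\big||C|w-|P|w'\big|\le16\lambda$, which gives $|w-w'|\le20\lambda/|C|$.

**Step 3: Features.** Put $h_j=U^{j-4}$. For a cluster $C$ at level $j$, apply the map $y\mapsto\operatorname{sign}(y)(|y|-1)_+$ to every coordinate of the points $(a_i-c_C)/h_j$, $i\in C$. The result is a multiset $B_C$ in $Q$. Let $P$ be the parent of $C$, and let $\lambda_C=1-|C|/|P|$. We give $C$ two features:

- The *shape feature* is $h_j\Phi(B_C)$.
- The *offset feature* is $\operatorname{wrap}_j\big(\Lambda|C|^{1/p}\lambda_C^{1/p-1}(c_C-c_P)\big)$ if $C\ne P$, and zero otherwise.

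Here $\operatorname{wrap}_j$ sends each coordinate $y$ to $U^{j-1}\big(\cos(y/U^{j-1}),\sin(y/U^{j-1})\big)$. It is Lipschitz, and it shrinks coordinate differences of size at most $U^{j-1}$ by at most a constant factor. The shape features of level $j$ have total norm at most $4sU^{j-1}$. The offset features have total norm at most $2smU^{j-1}$.

If $k_{j-5}=k_j$, each coordinate varies by less than $h_j$ in every cluster of level $j$, and all its shape features vanish. If $k_{j+1}=k_j$, all its offset features vanish. Hence at most $6s$ levels have nonzero features, and these levels can be located from the gaps.

We reserve one block of output coordinates for each triple consisting of a feature type, a residue modulo $5$, and a number in $[s]$. List the features of level $j$ in cluster order, multiply them by $\chi_j$, and add them to the blocks with residue $j\bmod5$ and number $k_j$. By the previous paragraph, each block receives nonzero features from at most one level.

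Append the vector $\Lambda s^{1/p}c_{[s]}$, and call the result $\phi_\nu(A)$. Finally, let $\phi$ be the concatenation of the vectors $M^{-1/p}\phi_\nu$ over all $\nu$. It is permutation invariant and has the stated size.

**Step 4: Upper Lipschitzness.** Move $A$ linearly to $A'$ along an optimal matching, so that $\sum_i\|v_i\|^p=W_p^p$, and fix $\nu$. Where $\chi_j>0$, the clusters of levels $j$ and $j+1$ and their order are locally constant. The features are bounded, so the contribution of each level is Lipschitz in time.

At almost every time, contributions that vanish have zero derivative. The remaining ones come from at most $6s$ levels and occupy different blocks. It therefore suffices to bound the $p$-th powers of their speeds and add them.

*The weights.* We have $|\dot\chi_j|\le8MU^{-j}W_p$. The total speed caused by the weights is at most
$$6s\cdot8M\cdot6sm\,U^{-1}W_p\le W_p.$$

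*The shape features.* Call $i\in C$ *active* if $\|a_i-c_C\|_\infty\ge h_j$, and let $\eta$ be the fraction of active points in $C$. Inactive points stay at zero in $B_C$. By (2), the $p$-th power of the speed of $h_j\Phi(B_C)$ is
$$\lesssim\Lambda^p\sum_{i\in C}\big(\mathbf 1_{\{i\text{ active}\}}+\eta\big)\|v_i\|^p.$$
Put $\lambda=1-|C_{j-5}(i)|/|C|$. If $\lambda<1/4$, then $c_C$ lies in the bounding box of $C_{j-5}(i)$, whose sides are shorter than $h_j$. All points of $C_{j-5}(i)$ are then inactive, so the coefficient of $\|v_i\|^p$ is at most $\lambda$. If $\lambda\ge1/4$, the coefficient is at most $2\le8\lambda$. By (1), the sum over all clusters and levels is $O(\Lambda^p\log s)W_p^p$.

*The offset features.* By (2) and Hölder's inequality, the $p$-th power of the speed of the offset feature of $C$ is
$$\lesssim\Lambda^p\Big(\lambda_C\sum_{i\in C}\|v_i\|^p+\frac{|C|}{|P|}\sum_{i\in P\setminus C}\|v_i\|^p\Big).$$
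Sum over the children $C$ of $P$. The coefficient of $\|v_i\|^p$ inside the parentheses becomes $2\lambda_{C_j(i)}$. By (1), the total is again $O(\Lambda^p\log s)W_p^p$.

The appended vector has speed at most $4\Lambda W_p$. This proves the Lipschitz bound.

**Step 5: Properties (a) and (b).** Call $\nu$ *good* if $|\gamma-t_l|\ge U^l/(2M)$ for every gap $\gamma$ of $A$ and every $l\in\mathbb Z$. The excluded intervals are disjoint as $(\nu,l)$ varies, so each gap excludes at most one $\nu$. At least half of the values are therefore good. Choose a good $\nu$ with
$$\|\phi_\nu(A)-\phi_\nu(A')\|\le2\|\phi(A)-\phi(A')\|.$$

Corresponding gaps of $A$ and $A'$ differ by at most $2U^{j-2}$. At every level $l\ge j$, both multisets thus have $\chi_l=1$ and are cut in the same gaps. These gaps are longer than $2W_p(A,A')$, so $a_i$ and $a_i'$ lie in corresponding boxes. The two multisets therefore have the same ordered clusters at all levels $l\ge j$.

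We take the partition at level $j$, with its centers and its multisets $B_C,B_C'$. Property (a) follows from their definition and the first bound in (2).

Consider the block holding the shape features of level $j$. No coarser level contributes to it. For either multiset, a finer level contributes norm at most $4sU^{j-6}\le h/2$. This bounds the second term in (b).

For the first term, let $C\ne P$ be a cluster at level $l\ge j$ and its parent, and put
$$D_C=(c_C-c_P)-(c_C'-c_P').$$
For both multisets, the block holding the offset feature of $C$ is used only by level $l$. The arguments of $\operatorname{wrap}_l$ differ by at most $2\Lambda sU^{j-2}\le U^{l-1}$ in each coordinate. Hence
$$s\|c_{[s]}-c'_{[s]}\|^p+\sum_C|C|\lambda_C^{1-p}\|D_C\|^p\lesssim\Lambda^{-p}\|\phi(A)-\phi(A')\|^p,\tag{3}$$
where the sum is over all these clusters.

For each $i$, the vector $c_{C_j(i)}-c'_{C_j(i)}$ equals $c_{[s]}-c'_{[s]}$ plus the sum of the $D_C$ with $C\ni i$. By Hölder's inequality and (1),
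$$\Big(\sum_{C\ni i}\|D_C\|\Big)^p\le(\ln s)^{p-1}\sum_{C\ni i}\lambda_C^{1-p}\|D_C\|^p.$$
Summing over $i$ and using (3) with $\Lambda\ge\ln s$ proves (b). ∎

We can now state the two guarantees that the model needs.

**Theorem 3.5.** *Let $\phi$ be given by Lemma 3.4, using the range map of Lemma 3.2 for $p=1$ and that of Lemma 3.3 for $p=2$.*

*(a) If $p=1$, then $\phi$ has distortion $O(L\log U\log s)$ with respect to $W_1$.*

*(b) Let $p=2$ and $\delta>0$. Suppose that $W_2(A,A')\le\sqrt U\,\delta$, and that after deleting at most $s/16$ points from each multiset, all distances between $A$ and $A'$ are at least $\delta$. Then $\|\phi(A)-\phi(A')\|\gtrsim\delta\sqrt s$.*

*Proof.* We may assume $W=W_p(A,A')>0$. Apply Lemma 3.4 with the integer $j$ for which $U^{j-3}<W\le U^{j-2}$. Then $Uh<W\le U^2h$.

(a) Matching within each part, and then using Lemmas 3.2 and 3.4, gives
$$W\le\sum_C\Big(hW_1(B_C,B_C')+2m|C|h+|C|\,\|c_C-c_C'\|\Big)\lesssim L\|\phi(A)-\phi(A')\|+(L+sm)h.$$
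Since $h<W/U$, the last term can be absorbed into the left side. The upper bound is part of Lemma 3.4.

(b) Every matching pairs two retained points, so $\delta\le W$. Thus $\sqrt U<\delta/h\le U^2$.

Suppose first that the parts with $\|c_C-c_C'\|\ge\delta/2$ contain at least $s/2$ indices. Then the first term in Lemma 3.4(b) is $\gtrsim\delta\sqrt s$.

Otherwise, the remaining parts contain at least $s/2$ indices. In each of them, the retained points of $B_C$ and $B_C'$ are at distance at least $\delta/(2h)-2\sqrt m\ge\delta/(4h)$. Choose a scale $r$ with $\delta/128<rh\le\delta/64$. Summing Lemma 3.3 over these parts gives
$$h^2\sum_C\|\Phi(B_C)-\Phi(B_C')\|^2\ge\tfrac14(rh)^2\big(s/2-s/4\big)\gtrsim\delta^2s.$$

In both cases $\delta\sqrt s\lesssim\|\phi(A)-\phi(A')\|+h$, and we absorb $h<\delta/\sqrt U$. ∎

## 4 Point set models with low distortion

It remains to remove the rigid motions. We replace a point set by a multiset of *views*, most of which are rotated copies of it.

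A frame built from a short vector is unstable. We therefore use each vector with a frequency proportional to the $p$-th power of its length. As this frequency changes, views enter and leave the multiset gradually. Only the coordinates that are not yet fixed are affected, which keeps the construction stable near degenerate point sets.

**The views.** Fix $K=32d$. We define a multiset $\mathcal V(X)$ of $k\times n$ matrices for each $X\in\mathbb R^{k\times n}$, by induction on $k\le d$. For $k=1$, take $\{X\}$ if $\mathbb G=\mathcal G_+$, and $\{X,-X\}$ if $\mathbb G=\mathcal G_\pm$.

Let $k\ge2$ and $\rho=\|X\|_{(p)}>0$. For each $j$ with $x_j\ne0$, choose $R_j\in SO(k)$ with first row $x_j^T/\|x_j\|_2$, and write
$$R_jX=\begin{pmatrix}u_j\\X_j\end{pmatrix},\qquad\theta_j=\frac{\|x_j\|_2^p}{\rho^p},$$
where $u_j$ is the first row. For each integer $1\le t<Kn\theta_j$, form a *slot* consisting of the matrices
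$$\alpha_{j,t}\begin{pmatrix}u_j\\V\end{pmatrix},\quad V\in\mathcal V(X_j),\qquad\text{where}\quad\alpha_{j,t}=\min\Big\{1,\ K\Big(1-\frac t{Kn\theta_j}\Big)\Big\}.$$
There are at most $Kn$ slots. Add slots of zero matrices until there are exactly $Kn$, and let $\mathcal V(X)$ be their union. For $X=0$, all slots are zero.

For $k=d$, the number $s$ of views is $(Kn)^{d-1}$ or twice that. Call a view *exact* if it equals $RX$ for some $R$ in $SO(k)$ or $O(k)$, according to the choice of $\mathbb G$.

**Lemma 4.1.** *The multiset $\mathcal V(X)$ is well defined and unchanged by the rotations in $\mathbb G$. Permuting the columns of $X$ permutes the columns of every view. For $k=d$, at least $15s/16$ views are exact, and*
$$W_p(\mathcal V(X),\mathcal V(Y))\le\kappa_d\,s^{1/p}\|X-Y\|_{(p)},\qquad\kappa_d=O(d2^d),$$
*where views are compared in the norm $\|\cdot\|_{(p)}$.*

*Proof.* Rotating $X$, or choosing a different $R_j$, leaves $u_j$ unchanged and changes $X_j$ by an allowed rotation in dimension $k-1$. The symmetry claims follow by induction. Induction also shows that every view has norm at most $\rho$, so $\mathcal V$ is continuous at zero.

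The number of slots with $\alpha_{j,t}=1$ is
$$\sum_j\big\lfloor Kn\theta_j(1-1/K)\big\rfloor\ge Kn(1-2/K).$$
In such a slot, exact views of $X_j$ give exact views of $X$. The fraction of exact views is therefore at least $(1-2/K)^{d-1}\ge15/16$.

For the Lipschitz bound, divide $W_p$ by the $p$-th root of the number of views. Let $\kappa_{k-1}$ be the resulting Lipschitz constant in dimension $k-1$, so that $\kappa_1=1$. Move $X$ along a segment, and consider a time at which $X\ne0$. Match each existing slot with the same slot at nearby times, and match any new slot with a zero slot. All slots involved satisfy $1\le t\le Kn\theta_j$. In particular, at most $Kn\theta_j$ of them belong to the index $j$.

Write $\sigma=\|\dot X\|_{(p)}$ and $\sigma_j=\rho\|\dot x_j\|_2/\|x_j\|_2$. The choice of $\theta_j$ gives
$$\sum_j\theta_j\sigma_j^p\le\sigma^p.\tag{4}$$
We can choose $R_j$ to turn at the same speed as its first row. Then $R_jX$ has speed at most $\sigma+\sigma_j$. Also,
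$$\rho\,|\dot\alpha_{j,t}|\le K\rho\,|\dot\theta_j|/\theta_j\le pK(\sigma+\sigma_j).$$
A slot of index $j$ therefore has normalized speed at most $(pK+1+\kappa_{k-1})(\sigma+\sigma_j)$. Averaging over the slots and using (4) and Minkowski's inequality, we obtain
$$\kappa_k\le2(2K+1+\kappa_{k-1}).$$
This recursion gives $\kappa_d=O(d2^d)$. ∎

**The model.** Let $\psi$ be a permutation invariant function on $\mathbb R^{d\times n}$ with values in $\mathbb R^m$, such that
$$W_p(V,V')\le\|\psi(V)-\psi(V')\|_p\le D\,W_p(V,V').$$
Let $\phi$ be the function of Theorem 3.5 for multisets of $s$ points in $\mathbb R^m$. The model first centralizes $X$, and then outputs
$$H(X)=\phi(A_X),\qquad A_X=\{\!\{\psi(V):V\in\mathcal V(X)\}\!\}.$$

By Lemma 4.1, $A_X$ and $H$ are $\mathbb G$ invariant. Put $\delta=d_{\mathbb G,p}(X,Y)$. Aligning $Y$ optimally with $X$, and recalling that centralization has norm at most $2$, gives
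$$W_p(A_X,A_Y)\le2D\kappa_d\,s^{1/p}\delta.\tag{5}$$
On the other hand, exact views $V$ of $X$ and $V'$ of $Y$ lie in the orbits of $X$ and $Y$. They therefore satisfy
$$\|\psi(V)-\psi(V')\|_p\ge W_p(V,V')\ge\delta.\tag{6}$$

**Theorem 4.2.** *Fix $d\ge2$ and $\mathbb G\in\{\mathcal G_+,\mathcal G_\pm\}$. For every $n\ge2$ there is a $\mathbb G$ invariant model $H$, with running time and output dimension $n^{O(d)}$, such that for all $X,Y\in\mathbb R^{d\times n}$,*
$$d_{\mathbb G,1}(X,Y)\le\|H(X)-H(Y)\|_1\le C_d\log^5n\cdot d_{\mathbb G,1}(X,Y),$$
*where $C_d$ depends only on $d$.*

*Proof.* Take $p=1$. For $\psi$, use Theorem 3.5(a) for $n$ points in $\mathbb R^d$, with the smallest admissible $U$. Here $L\le d$, and the $\ell_1$ and Euclidean norms on $\mathbb R^d$ differ by a factor of at most $\sqrt d$. Hence $D=O_d(\log^2n)$ and $m=(nd)^{O(1)}$.

Every matching of $A_X$ with $A_Y$ contains at least $7s/8$ pairs that both come from exact views. By (5) and (6),
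$$\tfrac78s\,\delta\le W_1(A_X,A_Y)\le2D\kappa_d\,s\,\delta.$$
For $\phi$, again take the smallest admissible $U$. By Theorem 3.5(a), its distortion is $O(\log^3(sm))=O_d(\log^3n)$. Multiplying the two distortions and rescaling $H$ proves the inequality.

The model evaluates $\psi$ on $s$ views and then performs $(sm)^{O(1)}$ operations. For fixed $d$, this is $n^{O(d)}$ in total. ∎

In particular, $H$ is bi-Lipschitz on all of $\mathbb R^{d\times n}$ for the metric $d_{\mathcal G_+,2}$ of Sverdlov et al. With outputs in $\ell_1$, its distortion for that metric is $O_d(\sqrt n\log^5n)$. For Euclidean outputs we have the following reduction.

**Theorem 4.3.** *Fix $d\ge2$ and $\mathbb G\in\{\mathcal G_+,\mathcal G_\pm\}$. Let $\psi:\mathbb R^{d\times n}\to\ell_2^m$ be permutation invariant, with distortion $D$ with respect to $W_2$. Then there is a $\mathbb G$ invariant model with Euclidean outputs whose distortion with respect to $d_{\mathbb G,2}$, on all of $\mathbb R^{d\times n}$, is*
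$$O_d\big(D\log^{3/2}(nmD)\big).$$
*It uses $O_d(n^{d-1})$ evaluations of $\psi$. Its output dimension and the number of further operations are $(n^dmD)^{O(1)}$.*

*Proof.* Take $p=2$, and use the smallest admissible $U$ with $U\ge s(2D\kappa_d)^2$. By (5) and Lemma 3.4,
$$\|H(X)-H(Y)\|_2\lesssim D\kappa_d\log U\sqrt{\log s}\cdot\delta\sqrt s.$$
By (5), we also have $W_2(A_X,A_Y)\le\sqrt U\,\delta$. Delete from each multiset the at most $s/16$ points that do not come from exact views. By (6), the hypothesis of Theorem 3.5(b) holds, and so $\|H(X)-H(Y)\|_2\gtrsim\delta\sqrt s$. Finally, $\log s\le\log U=O_d(\log(nmD))$. ∎

Two questions remain open. For $p=1$, the optimal distortion lies between $\log n$ and $\log^5n$, and we do not know its order. It would also be useful to obtain polylogarithmic distortion with a model small enough to train in practice.
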